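# When learning ReLU networks to high uniform accuracy is tractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berner, Grohs and Voigtlaender showed that deep, fully connected ReLU networks need exponentially many samples to be learned in the uniform norm. We determine for which architectures and which convex input domains polynomially many samples suffice. The decisive parameter is the *receptive width*, the largest number of first-layer neurons that feed into one neuron of the last hidden layer. At bounded depth, the sample complexity is polynomial in the dimension, the width and the inverse accuracy if and only if the receptive width is bounded and the domain can be approximated by polytopes with polynomially many vertices. In that case there is a training distribution on the domain under which every Lipschitz network of the given architecture that fits the data is accurate at every input. The weights need not be generic, separated or bounded. On the cube, we also determine the optimal exponent of the accuracy, for every architecture, to within one. The main tool is a Remez-type inequality for ReLU networks, proved by polynomial continuation of their cross-sections.

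## 1 Introduction

A learned model that is accurate on average may still be badly wrong on some inputs. When inputs are chosen by an adversary, or come from a distribution other than the training distribution, one needs a bound on the error in the uniform norm. Berner, Grohs and Voigtlaender (2023) proved that such a bound is out of reach for fully connected ReLU networks with at least two hidden layers of width $3d$. To reach uniform accuracy $\varepsilon$ on $[0,1]^d$, every algorithm needs of the order of $\varepsilon^{-d}$ samples, because the target may be a small bump that no sample hits. They asked under which circumstances reliable learning is nevertheless possible, and what happens for other architectures.

We answer these questions for feed-forward ReLU networks with arbitrary connectivity. An *architecture* $\mathcal A$ has input dimension $d$, a scalar output, and $L\ge2$ affine layers, with hidden widths at most $B$. Between consecutive hidden layers, it prescribes which weights may be nonzero. The first layer, the output layer and the biases are unrestricted.

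For each neuron of the last hidden layer, count the neurons of the first hidden layer from which it can be reached. The **receptive width** $s$ is the largest of these numbers, capped at $d$. We assume $s\ge1$. For example:

- networks with one hidden layer have $s=1$, whatever their width;
- networks with fan-in $k$ between hidden layers have $s\le k^{L-2}$;
- a sum of any number of deep branches, each with $k$ first-layer neurons, has $s\le k$;
- fully connected networks of width $B$ with $L\ge3$ have $s=\min\{B,d\}$.

For a convex body $K\subset\mathbb R^d$, let $U(\mathcal A,K)$ be the set of realizations of $\mathcal A$ that are $1$-Lipschitz on $K$. All samples must be taken in $K$. Our first result is a uniform guarantee for any algorithm that fits its data.

**Theorem 1.1.** *Let $K\subset[0,1]^d$ be a full-dimensional polytope with $N$ vertices, and let $\varepsilon,\beta\in(0,\frac12]$. Put*
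$$M=\big(d\,(2B)^L/\varepsilon\big)^{C},$$
*where $C$ depends only on $s$. There is a probability measure $\nu$ on $K$, depending only on $K,s,\varepsilon$, with the following property. Draw*
$$m\ge N^{s+1}M\log(1/\beta)$$
*independent points $x_i$ from $\nu$. Then, with probability at least $1-\beta$, all $u,v\in U(\mathcal A,K)$ satisfy*
$$\max_{i\le m}|u(x_i)-v(x_i)|\le 1/M\quad\Longrightarrow\quad\|u-v\|_{L^\infty(K)}\le\varepsilon .$$
*For $K=[0,1]^d$, the factor $N^{s+1}$ can be replaced by $2^d$.*

As an example, let $K$ be the standard simplex, so that $N=d+1$. Networks of bounded depth and bounded fan-in between hidden layers are then uniformly learnable from $\operatorname{poly}(d,B,1/\varepsilon)$ samples, and labels are needed only to inverse polynomial precision. On the cube, the factor $2^d$ is necessary already for a single neuron.

The hypotheses of Theorem 1.1 describe essentially all tractable cases. Call $K$ *normalized* if $d^{-1}\mathbb B\subset K\subset\mathbb B$, where $\mathbb B$ is the Euclidean unit ball. By John's theorem, every convex body has a normalized affine image. Let $N(K,\varepsilon)$ be the least number of points of $K$ whose convex hull is within Hausdorff distance $\varepsilon$ of $K$. Let $m(\mathcal A,K,\varepsilon)$ be the least number of samples with which an adaptive randomized algorithm can learn $U(\mathcal A,K)$ to uniform accuracy $\varepsilon$.

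**Theorem 1.2.** *Consider any family of pairs $(\mathcal A,K)$ with bounded depth and normalized domains. The following are equivalent, where both bounds are to hold throughout the family and for all $\varepsilon\in(0,\frac12]$.*

1. *$m(\mathcal A,K,\varepsilon)$ is bounded by a polynomial in $d$, $B$ and $1/\varepsilon$.*
2. *The receptive widths are bounded, and $N(K,\varepsilon)$ is bounded by a polynomial in $d$, $B$ and $1/\varepsilon$.*

The receptive width also takes the place of the dimension in the rate $\varepsilon^{-d}$.

**Theorem 1.3.** *For every architecture and every $\varepsilon\in(0,\frac12]$,*
$$\tfrac12\,(24s^2\varepsilon)^{-(s-1)}\ \le\ m(\mathcal A,[0,1]^d,\varepsilon)\ \le\ \big(C\log(d/\varepsilon)\big)^{d+1}\big(d\,(2B)^L\big)^{C}\,\varepsilon^{-s},$$
*where $C$ depends only on $s$. For every $s\le d$, there are architectures for which the exponent $s$ is optimal.*

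**Remark 1.4.** For networks with Lipschitz constant $\Lambda$, replace $\varepsilon$ by $\varepsilon/\Lambda$. The upper bounds therefore apply under all the $\ell^q$ weight constraints of Berner et al. (2023). They include the case $L=2$, which the lower bounds of that paper leave out.

**Remark 1.5.** The upper bounds use only that the first-layer weight vectors feeding any one neuron of the last hidden layer span a space of dimension at most $s$. Hence they also cover convolutional ReLU networks with a linear readout whose receptive fields contain at most $s$ input entries.

### 1.1 Related Work

The bump function method for lower bounds was developed for neural network classes by Grohs and Voigtlaender (2024) and Berner et al. (2023). Grohs and Trödler (2026a) study tanh networks at finite precision. It is also known that a single neuron or ridge function can hide in a cap of the domain (Mayer et al., 2015; Dong et al., 2021). Our lower bounds are adaptations of these arguments. The new contribution is the upper bound, which shows that bumps and caps are the only obstructions to tractability.

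Earlier positive results in the uniform norm restrict the target further. Parameter identification assumes separated or generic weights (Rolnick and Kording, 2020; Fornasier et al., 2021; Daniely and Granot, 2021). Grohs and Trödler (2026b) prove stable sampling of tanh networks on compact sets of regular parameters. Dong and Ma (2023) obtain polynomial bounds for Gaussian random fields, and an exponential lower bound for shallow ReLU networks of infinite width. Our bounds hold in the worst case, where different neurons may cancel almost exactly.

The closest work in method is that of Chen, Klivans and Meka (2021). They learn any ReLU network with one hidden layer to small Gaussian mean-square error, using queries anywhere in $\mathbb R^d$. To do so, they restrict the network to a random line and group similar neurons. We borrow both ideas, with random slices in place of lines. The degree of a step function, used below, is the filtration of Varchenko and Gelfand (1987). The continuation of a moving polytope as a signed sum of polytopes goes back to Varchenko (1987); see also Berline and Vergne (2012). We are not aware of an earlier use of this idea to prove norm inequalities or sample bounds.

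### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\varrho(t)=\max\{0,t\}$. A *flat* is an affine subspace. The letter $C$ denotes constants that depend only on $s$ and may change from line to line, while $C_0$ denotes absolute constants.

Let $\gamma_{w,\eta}$ be the Gaussian measure on $\mathbb R^d$ with mean $w$ and covariance $\eta^2I$. Let $\mu_{w,\eta}$ be this measure conditioned on the ball $w+7d\eta\mathbb B$. By Markov's inequality, $\gamma_{w,\eta}\le\mu_{w,\eta}\le2\gamma_{w,\eta}$ on that ball.

## 2 Main Results

Section 2.1 fixes the sampling model and Section 2.2 constructs the training distribution. The upper and lower bounds are stated in Sections 2.3 and 2.4. Section 2.5 deduces the theorems of the introduction.

### 2.1 Algorithms based on point samples

We use the model of Berner et al. (2023), with $K$ in place of the cube. An algorithm evaluates the target $u$ at points of $K$. It may choose each point as a measurable function of a random seed and the earlier values. It returns some $\hat u\in L^\infty(K)$.

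The quantity $m(\mathcal A,K,\varepsilon)$ is the least $m\in\mathbb N$ for which some algorithm uses at most $m$ samples on average and achieves $\mathbb E\|u-\hat u\|_{L^\infty(K)}\le\varepsilon$ for every $u\in U(\mathcal A,K)$. Running time is not restricted.

### 2.2 The training distribution

Let $\tau_s(K,\eta)$ be the least size of a set $\mathcal W\subset K$ such that every flat of codimension $s$ that meets $K$ has distance at most $\eta$ from $\mathcal W$. The same then holds for flats of smaller codimension.

**Lemma 2.1.** *Let $K\subset\mathbb B$ be compact and convex, and let $0<\eta\le1$.*

1. *If $K$ is a polytope with $N$ vertices, then $\tau_s(K,\eta)\le N^{s+1}(3/\eta)^s$.*
2. *If $K$ is a bijective affine image of $[0,1]^d$, then $\tau_s(K,\eta)\le2^dd^s(3/\eta)^s$.*
3. *In general, $\tau_s(K,\eta)\le N(K,\eta/2)^{s+1}(6/\eta)^s$.*

*Proof.* Suppose that a flat $F$ of codimension $s$ meets a polytope $K$. An extreme point of $F\cap K$ lies in a face of $K$ of dimension at most $s$. By Carathéodory's theorem, it lies in the convex hull of at most $s+1$ vertices. Every subset of $\mathbb B$ of affine dimension at most $s$ contains an $\eta$-net of size at most $(3/\eta)^s$. This gives the first claim. It also gives the second, since the cube has at most $2^dd^s$ faces of dimension $s$.

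For the third, apply the first with $\eta/2$ to an approximating polytope. A flat that meets $K$ meets this polytope after a translation by at most $\eta/2$. ∎

Now let $K$ be normalized and fix a margin $\kappa\in(0,\frac12]$. Set
$$\eta=\frac{\kappa}{7(s+1)d^2},\qquad \tau=\tau_s(K,\eta),\qquad A=\frac{d\,(2B)^L}{\kappa},$$
and let $\mathcal W$ attain $\tau$. For $0\le k\le s+1$, put
$$t_k=1-\kappa+\frac{k\kappa}{s+1},\qquad K_k=t_kK,\qquad\mathcal W_k=t_k\mathcal W.$$
Then $K_0=(1-\kappa)K$, $K_{s+1}=K$, and
$$K_k+7d\eta\mathbb B\subset K_{k+1}.\tag{1}$$
To sample from $\nu$, choose $k\in\{0,\dots,s\}$ and $w\in\mathcal W_k$ uniformly, and then draw a point from $\mu_{w,\eta}$. By (1), this point lies in $K$.

The support of $\nu$ may be a tiny part of $K$. For the sets $\mathcal W$ constructed in Lemma 2.1, it stays near shrunken copies of the $s$-dimensional faces. Accuracy elsewhere has to come from extrapolation.

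### 2.3 Upper bound

Our central result is the following Remez-type inequality. Two networks that differ anywhere in $(1-\kappa)K$ must differ on a set that $\nu$ detects.

**Theorem 2.2.** *In the setting of Section 2.2, let $u,v\in U(\mathcal A,K)$ and $0<\varepsilon\le1$. If $|u(x)-v(x)|>\varepsilon$ for some $x\in(1-\kappa)K$, then*
$$\nu\big(|u-v|>A^{-C}\varepsilon^{2s+1}\big)\ \ge\ \frac{\varepsilon^s}{A^C\,\tau}.$$

In particular, $\|u-v\|_{L^2(\nu)}^2<A^{-C}\varepsilon^{5s+2}/\tau$ forces $|u-v|\le\varepsilon$ on $(1-\kappa)K$. Any mean-square guarantee under $\nu$ for a learner with values in $U(\mathcal A,K)$ thus becomes a uniform guarantee.

Theorem 2.2 is proved in Appendix A. The argument has four parts.

1. The map that sends $x$ to the affine piece of $u-v$ at $x$ is a polynomial of degree $s$ in indicators of halfspaces. Each term of top degree is attached to a flat of codimension $s$.
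2. If this flat misses the domain, the term can be rewritten with lower degree. Otherwise the flat passes through one of the sampled balls. We group nearby flats into clusters and study each cluster on a random $s$-dimensional slice of such a ball.
3. On parallel slices, a cluster is represented by a signed sum of moving simplices. If this sum is small on a typical slice, then it is small on all slices, including those far from the samples. The reason is that its moments are polynomials in the position of the slice.
4. Removing all clusters lowers the degree by one, at a small cost. After $s$ rounds only a constant is left.

**Corollary 2.3.** *Let $0<\varepsilon\le1$ and $0<\beta\le\frac12$. Draw*
$$m\ge A^C\,\tau\,\varepsilon^{-s}\log\frac1{\varepsilon\beta}$$
*independent points $x_i$ from $\nu$. With probability at least $1-\beta$, all $u,v\in U(\mathcal A,K)$ with $\max_i|u(x_i)-v(x_i)|\le A^{-C}\varepsilon^{2s+1}$ satisfy*
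$$\|u-v\|_{L^\infty((1-\kappa)K)}\le\varepsilon\qquad\text{and}\qquad\|u-v\|_{L^\infty(K)}\le\varepsilon+2\kappa.$$

*Proof.* We use the $\varepsilon$-net theorem (Blumer et al., 1989). For a family of sets of VC dimension $D$, a sample of size $C_0p^{-1}(D\log(2/p)+\log(2/\beta))$ meets all members of measure at least $p$, with probability at least $1-\beta$.

The positivity sets of ReLU networks with $P$ parameters and $L$ layers have VC dimension at most $C_0PL\log P$ (Bartlett et al., 2019). Hence the sets $\{u-v>\zeta\}$ have VC dimension at most $A^C$. If the first conclusion fails, Theorem 2.2 shows that $\{u-v>\zeta\}$ or $\{v-u>\zeta\}$ has measure at least $\varepsilon^s/(2A^C\tau)$, where $\zeta=A^{-C}\varepsilon^{2s+1}$. Since $\log\tau\le d\log(3/\eta)\le A^C$, the stated number of samples meets every such set with probability at least $1-\beta$.

The second conclusion follows from the first because $u-v$ is $2$-Lipschitz on $K$. ∎

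One sample set serves all targets at once. Fixing such a set and returning any consistent member of $U(\mathcal A,K)$ gives a deterministic, non-adaptive algorithm.

### 2.4 Lower bound

**Theorem 2.4.** *Let $K$ be a convex body that contains a ball of radius $\rho$, and write $m=m(\mathcal A,K,\varepsilon)$.*

1. *For $1\le k\le s-1$, we have $m\ge\frac12\big(\rho/(12k^2\varepsilon)\big)^k$. For the fully connected architecture with layer sizes $(d,s,s+1,1,1)$, this also holds with $k=s$.*
2. *$N(K,3\varepsilon)\le C_0\,d\,m\log(4m)$.*
3. *If $K=[0,1]^d$ and $\varepsilon\le1/(6\sqrt d)$, then $m\ge2^{d-1}$.*

The proof is in Appendix B.

### 2.5 Proofs of the theorems in the introduction

*Proof of Theorem 1.1.* Choose an affine bijection that normalizes $K$. Its inverse maps $d^{-1}\mathbb B$ into $[0,1]^d$, so it is $d^{3/2}$-Lipschitz. The first layer absorbs this change of variables, and division by $d^{3/2}$ restores the Lipschitz bound. Apply Corollary 2.3 with both the accuracy and the margin equal to $\varepsilon/(3d^{3/2})$, and bound $\tau$ by Lemma 2.1. ∎

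*Proof of Theorem 1.2.* The second condition implies the first by Corollary 2.3, with accuracy and margin $\varepsilon/3$, and Lemma 2.1(3).

Conversely, assume a polynomial bound of degree $a$. Letting $\varepsilon\to0$ in Theorem 2.4(1) gives $s-1\le a$ for every member of the family. Theorem 2.4(2) gives the bound on $N(K,\varepsilon)$. ∎

*Proof of Theorem 1.3.* The lower bound is trivial for $s=1$. For $s\ge2$, it follows from Theorem 2.4(1) with $\rho=\frac12$. The optimality statement follows from the last sentence of Theorem 2.4(1).

For the upper bound, put $h=\varepsilon/(4\sqrt d)$. Cover $[h,1-h]$ by $C_0\log(d/\varepsilon)$ intervals of the form $[2^{-i-1},2^{-i}]$, $i\ge1$, and their mirror images. Their products are $(C_0\log(d/\varepsilon))^d$ boxes whose concentric doubles lie in the cube. Each doubled box is the image of the normalized cube $[-d^{-1/2},d^{-1/2}]^d$ under a $\sqrt d$-Lipschitz affine map.

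Apply Corollary 2.3 and Lemma 2.1(2) to each doubled box, with $\kappa=\beta=\frac12$ and accuracy $\varepsilon/(2\sqrt d)$. Take the union of the resulting sample sets. Two members of the class that agree on this union differ by at most $\varepsilon/2$ on $[h,1-h]^d$. They therefore differ by at most $\varepsilon/2+2\sqrt d\,h=\varepsilon$ on the cube. ∎

## 3 Discussion and Limitations

**Discussion.** At bounded depth, uniform learning of ReLU networks becomes intractable for two reasons only. One neuron may combine many linear measurements of the input, which lets it form a bump. Or the domain may have many corners, each of which can hide a neuron. Cancellation among many neurons creates no further obstruction. When both causes are absent, it is enough to choose the training distribution well and to fit the data within the Lipschitz class.

**Limitations and Outlook.** The results concern the number of samples, and fitting the data may be computationally hard. The exponent $C$ has not been optimized and is too large for numerical use.

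Corollary 2.3 gives the rate $\varepsilon^{-s}$ together with polynomial constants, but only at a fixed margin from the boundary. Up to the boundary, Theorems 1.1 and 1.3 give these two properties separately. We do not determine the exact exponent in $[s-1,s]$ for every architecture.

The factor $(2B)^L$ comes from counting affine pieces. We do not know whether it is needed for exact samples and a fixed Lipschitz constant. Finally, the proof relies on the pieces being polyhedral, and so does not cover smooth activation functions.

## Appendix A. Proof of the upper bound in Section 2.3

We use two published results.

**Anti-concentration** (Carbery and Wright, 2001). If $Z$ is a log-concave random vector and $q$ is a polynomial of degree at most $k\ge1$ with $\mathbb Eq(Z)^2>0$, then
$$\mathbb P\big(|q(Z)|\le t\,(\mathbb E q(Z)^2)^{1/2}\big)\le C_0k\,t^{1/k}\qquad(t>0).\tag{2}$$

**Cone decomposition** (Varchenko, 1987; Lawrence, 1991). Let $P\subset\mathbb R^k$ be a simple polytope, and let $\xi$ be a vector orthogonal to none of its edges. At each vertex $a$, take the $k$ edge directions and reverse those that have negative inner product with $\xi$. Let $\iota(a)$ be the number of reversals, and let $G_a$ be the cone with apex $a$ spanned by the resulting directions. Then
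$$\mathbf 1_P=\sum_a(-1)^{\iota(a)}\mathbf 1_{G_a}\quad\text{almost everywhere.}\tag{3}$$

### A.1 Networks as step functions of low degree

Let $\mathcal S_k(n)$ be the set of sums of at most $n$ terms $c_j\mathbf 1_{P_j}$, where $c_j\in\mathbb R^{d+1}$ and $P_j\subset\mathbb R^d$ is an intersection of at most $k$ open halfspaces. We measure values by
$$\langle c\rangle=\min\{1,|c|\}.$$
This function is even and subadditive. No bound on the coefficients $c_j$ will be needed.

**Lemma A.1.** *Let $\ell_1,\dots,\ell_k$ be nonconstant affine functions, let $\sigma_i=\mathbf 1_{\{\ell_i>0\}}$, and let $K\subset\mathbb R^d$ be convex. Suppose that the gradients of the $\ell_i$ are linearly dependent, or that the $\ell_i$ have no common zero in $K$. Then, almost everywhere on $K$, the product $\sigma_1\cdots\sigma_k$ is a signed sum of proper subproducts.*

*Proof.* The image of $K$ under $(\ell_1,\dots,\ell_k)$ is a convex set that lies in an affine hyperplane or omits the origin. In both cases it lies in a closed halfspace whose boundary contains the origin. It therefore misses an open orthant. So some product $\prod_i\tilde\sigma_i$, with $\tilde\sigma_i\in\{\sigma_i,1-\sigma_i\}$, vanishes almost everywhere on $K$. Expanding this product proves the claim. ∎

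**Lemma A.2.** *Let $f$ be the difference of two realizations of $\mathcal A$. The map*
$$a_f(x)=\big(\nabla f(x),\ f(x)-\nabla f(x)\cdot x\big)$$
*agrees almost everywhere with an element of $\mathcal S_s(n)$, where $n=2(2B)^{2sL}$.*

*Proof.* Consider a neuron of the last hidden layer together with its ancestors. All of them depend on $x$ only through its projection onto one $s$-dimensional subspace. Each layer cuts each existing linear region by at most $B$ hyperplanes with normals in this subspace, and hence into at most $(B+1)^s$ parts. Thus the neuron is affine on each of at most $(2B)^{s(L-1)}$ disjoint open polyhedra, which cover $\mathbb R^d$ up to a null set.

Each polyhedron is defined by at most $BL$ halfspaces, and any $s+1$ of their normals are dependent. By repeated use of Lemma A.1, its indicator is a linear combination of at most $(BL+1)^s\le(2B)^{sL}$ products of degree at most $s$. It remains to sum over at most $2B$ neurons and add the output bias. ∎

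### A.2 Continuation of moving simplices

Let $\Omega$ be an open convex set of diameter at most $4$ in a Euclidean space of dimension at most $d$. A *moving simplex* in $\mathbb R^k$ is a family
$$T(z)=\{y\in\mathbb R^k:\ h_i\cdot y>b_i(z)\ \text{ for } 0\le i\le k\},\qquad z\in\Omega,$$
with fixed vectors $h_i$ and affine functions $b_i$, such that every $T(z)$ is nonempty and bounded. For $k=0$, a moving simplex is a single point of measure one.

**Lemma A.3.** *Let $T_1,\dots,T_n$ be moving simplices in $\mathbb R^k$, where $0\le k\le s$. For $c_j\in\mathbb R^{d+1}$, put*
$$\Phi(z)=\int_{\mathbb R^k}\Big\langle\sum_jc_j\mathbf 1_{T_j(z)}(y)\Big\rangle\,dy .$$
*Let $0<r\le1$. Let $Z$ be Gaussian with mean in $\Omega$ and covariance $r^2I$, or, if $\Omega$ is an interval, uniform on a subinterval of length $r$. If*
$$\mathbb P\big(Z\in\Omega,\ \Phi(Z)\le\delta\big)\ge\tfrac12,$$
*then $\Phi(z)\le(2nd/r)^C\delta$ for every $z\in\Omega$.*

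*Proof.* The claim is trivial if $k=0$ or if $\Omega$ is a point. Otherwise we proceed in three steps.

**Step 1: a triangulation that is locally stable.** The facets of the $T_j(z)$ span at most $(k+1)n$ hyperplanes. Any $k$ of them with independent normals meet in a point $p(z)$, which is affine in $z$. For every $(k+1)$-tuple $S$ of such points, let $S(z)$ be their convex hull and $q_S(z)$ its signed volume. Then $q_S$ is a polynomial of degree at most $k$. Let $\mathcal Q$ be the set of those $q_S$ that are not identically zero. We have $|\mathcal Q|\le(2n)^C$.

Each function $z\mapsto h_i\cdot p(z)-b_i(z)$ is affine. Call $z_0\in\Omega$ *generic* if each of these functions either vanishes identically or is nonzero at $z_0$. Almost every $z_0$ is generic.

Near a generic $z_0$, every vertex keeps its position relative to every hyperplane. Since the normals are fixed, the bounded cells of the arrangement keep their sign vectors and their face lattices. Triangulate each bounded cell by pulling its vertices in a fixed order. This triangulation uses no new vertices and depends only on the face lattice. Therefore there are a set $\mathcal T$ of tuples and vectors $c_S$, both independent of $z$, such that for all $z$ near $z_0$,
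$$\sum_jc_j\mathbf 1_{T_j(z)}=\sum_{S\in\mathcal T}c_S\mathbf 1_{S(z)}\quad\text{almost everywhere.}\tag{4}$$
The simplices $S(z_0)$, $S\in\mathcal T$, are nondegenerate and have disjoint interiors. Hence
$$\Phi(z_0)=\sum_{S\in\mathcal T}\langle c_S\rangle\,|q_S(z_0)|.$$

**Step 2: continuation to all of $\Omega$.** Order each tuple in $\mathcal T$ so that $q_S(z_0)>0$. Let $g$ be a polynomial on $\mathbb R^k$, and let $(\alpha_0,\dots,\alpha_k)$ be uniformly distributed barycentric coordinates. If $S=(p_0,\dots,p_k)$, then
$$\operatorname{sgn}q_S(z)\int_{S(z)}g=q_S(z)\,\mathbb E\,g\Big(\sum_i\alpha_ip_i(z)\Big).$$
This is a polynomial in $z$. The integral $\int_{T_j(z)}g$ is also a polynomial on $\Omega$, because the signed volume of $T_j(z)$ never vanishes there and so has constant sign. By (4), the polynomial identity
$$\sum_jc_j\int_{T_j(z)}g=\sum_{S\in\mathcal T}c_S\operatorname{sgn}q_S(z)\int_{S(z)}g$$
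holds near $z_0$, and hence on all of $\Omega$.

A bounded function of compact support is determined almost everywhere by its moments. Thus, for every $z\in\Omega$,
$$\sum_jc_j\mathbf 1_{T_j(z)}=\sum_{S\in\mathcal T}c_S\operatorname{sgn}q_S(z)\,\mathbf 1_{S(z)}\quad\text{almost everywhere.}$$
The simplices on the right may now overlap. Subadditivity still gives
$$\Phi(z)\le\sum_{S\in\mathcal T}\langle c_S\rangle\,|q_S(z)|\le\Phi(z_0)\max_{q\in\mathcal Q}\frac{|q(z)|}{|q(z_0)|}.\tag{5}$$

**Step 3: choice of $z_0$.** The set $\mathcal Q$ does not depend on $z_0$. By (2) and a union bound, with probability at least $\frac34$,
$$|q(Z)|\ge(2n)^{-C}\big(\mathbb Eq(Z)^2\big)^{1/2}\qquad\text{for all }q\in\mathcal Q.$$
Choose a generic $z_0\in\Omega$ that satisfies these inequalities and also $\Phi(z_0)\le\delta$.

Expand $q$ in the orthonormal Hermite or Legendre polynomials for the law of $Z$. There are at most $(d+1)^k$ of degree at most $k$, and each is bounded by $Cr^{-k}$ on $\Omega$. By Cauchy–Schwarz, $|q(z)|\le(2d/r)^C(\mathbb Eq(Z)^2)^{1/2}$ on $\Omega$. Inserting both estimates into (5) finishes the proof. ∎

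### A.3 Lowering the degree

**Proposition A.4.** *Let $1\le k\le s$ and $0<\eta\le1/(7d)$. Let $K\subset\mathbb B$ be a convex body. Let $\mathcal W\subset K$ be a finite set within distance $\eta$ of every flat of codimension $k$ that meets $K$. Suppose that $\phi\in\mathcal S_k(n)$ satisfies*
$$\int\langle\phi\rangle\,d\mu_{w,\eta}\le\delta\qquad\text{for all }w\in\mathcal W.$$
*Then there is $\phi'\in\mathcal S_{k-1}(2^kn)$ such that*
$$\int_K\langle\phi-\phi'\rangle\,d\gamma_{x,\lambda}\le(n/\eta)^C\lambda^{-k}\delta\qquad\text{for all }x\in\mathbb R^d,\ \lambda>0.$$

*Proof.* Every term of $\phi'$ will be a multiple of a subproduct of one of the original $n$ products. After equal subproducts are collected, there are therefore at most $2^kn$ terms. The construction takes five steps.

**Step 1: clusters.** By Lemma A.1, applied on $\mathbb R^d$, we may assume that the halfspaces in each term of $\phi$ have independent normals. Call a term $c_j\mathbf 1_{P_j}$ *leading* if it has exactly $k$ halfspaces. There are at most $n$ leading terms. For each of them, the bounding hyperplanes meet in a flat $F_j$ of codimension $k$.

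Let $\pi_j$ be the orthogonal projection onto $F_j$, and let $\Pi_j$ be the linear orthogonal projection onto its normal space. Put
$$D_{ij}=\sup_{|x|\le2}|\pi_ix-\pi_jx|,\qquad\theta=\frac{\eta}{10n}.$$
Note that $D_{ij}\ge2\|\Pi_i-\Pi_j\|$. Join $i$ and $j$ if $D_{ij}\le\theta$, and call the connected components *clusters*. Then $D_{ij}\le\eta/10$ within a cluster, and $D_{ij}>\theta$ between different clusters.

If no flat of a cluster meets $K$, Lemma A.1 lowers the degree of all its terms on $K$. Fix one of the remaining clusters $I$. For each $j\in I$, we will reverse some number $\iota_j$ of the halfspaces defining $P_j$, and call the resulting set $\tilde P_j$. We will show that
$$e_I=\sum_{j\in I}(-1)^{\iota_j}c_j\mathbf 1_{\tilde P_j}\quad\text{satisfies}\quad\int_{\mathbb B}\langle e_I\rangle\,d\gamma_{x,\lambda}\le(n/\eta)^C\lambda^{-k}\delta.\tag{6}$$
Almost everywhere, $\mathbf 1_{P_j}-(-1)^{\iota_j}\mathbf 1_{\tilde P_j}$ is a signed sum of proper subproducts. So $\phi-\sum_Ie_I$ has degree at most $k-1$ on $K$, and the proposition follows by summing (6) over the clusters.

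**Step 2: slices.** Choose a flat $F$ of the cluster that meets $K$, with projections $\pi$ and $\Pi$ and normal space $V$. Choose $w\in\mathcal W$ with $|w-\pi w|\le\eta$. Write points of $\mathbb R^d$ as $z+y$ with $z\in F$ and $y\in V$, and put
$$\Omega=\{z\in F:|z|<2\},\qquad z^*=\pi w\in\Omega.$$
Let $Z$ be Gaussian on $F$ with mean $z^*$ and covariance $\eta^2I$. For a set $P\subset\mathbb R^d$, write $P(z)=\{y\in V:z+y\in P\}$.

Let $j\in I$. Since $\|\Pi_j-\Pi\|\le\eta/20$, we have $|\Pi_jy|\ge|y|/2$ on $V$. The condition $z+y\in F_j$ reads $\Pi_jy=\pi_jz-z$. It therefore has a unique solution $y_j(z)\in V$, which is affine in $z$. As $\pi z=z$,
$$|y_j(z)|\le2|\pi_jz-\pi z|\le\eta/5\qquad(z\in\Omega).\tag{7}$$
The section $P_j(z)$ is the translate by $y_j(z)$ of a fixed simplicial cone.

Now let $i\notin I$ be another leading term. We show that $F_i$ is unlikely to pass close to the point $b(Z)$, where $b(z)=z+y_j(z)$. Put $g(z)=b(z)-\pi_ib(z)$, so that $|g(z)|=\operatorname{dist}(b(z),F_i)$. Since $|b(z^*)|\le2$ and
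$$\pi_jx-\pi_ix=g(z^*)+(\Pi_i-\Pi_j)(x-b(z^*)),$$
we have $\theta<|g(z^*)|+4\|\Pi_i-\Pi_j\|$.

Orthogonal projections of equal rank satisfy $\|\Pi_i-\Pi_j\|=\|\Pi_i(\mathrm{Id}-\Pi_j)\|$. The map $b$ is an affine bijection from $F$ to $F_j$ that does not decrease distances. Hence the linear part $g'$ of $g$ has norm at least $\|\Pi_i-\Pi_j\|$. Consequently,
$$\mathbb E|g(Z)|^2\ge|g(z^*)|^2+\eta^2\|g'\|^2\ge(\eta\theta/5)^2.$$
Apply (2) to the polynomial $|g|^2$, and take a union bound over $i$ and $j$. With probability at least $\frac9{10}$,
$$\operatorname{dist}\big(Z+y_j(Z),F_i\big)\ge r_1:=\frac{\eta\theta}{Cn^2}\qquad\text{for all }j\in I\text{ and all leading }i\notin I.\tag{8}$$

**Step 3: cone decomposition on a typical slice.** Let $Q\subset V$ be a cube of side $2\eta$ with fixed axes, whose center is uniform in the ball of radius $\eta/10$ about $0$. Let $\xi$ be a uniform unit vector in $V$. Take $Z$, $Q$ and $\xi$ independent.

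With probability at least $\frac{15}{16}$, we have $|Z-z^*|\le4d\eta$. In that case $Z\in\Omega$ and $Z+Q\subset w+7d\eta\mathbb B$. Under $\gamma_{w,\eta}$, the components $z$ and $y$ are independent, $z$ has the law of $Z$, and the density of $y$ is at least $1/C$ on $Q$. By the hypothesis and Markov's inequality, outside a further event of probability $\frac1{10}$,
$$\int_V\langle\psi\rangle\,dy\le C\delta,\qquad\text{where }\psi(y)=\phi(Z+y)\mathbf 1_Q(y).\tag{9}$$

Almost surely, the closure of each nonempty set $P_j(Z)\cap Q$, leading or not, is a simple polytope. To see this, suppose first that some constraints of $P_j$ have dependent normals after restriction to $V$. A nontrivial combination of them is then constant along $V$ and nonconstant on $F$. So they almost surely have no common zero on the slice. Suppose next that a dependence involves facets of $Q$ with a common point. A common zero then imposes a nontrivial affine condition on the center of $Q$, which has probability zero. Thus the active constraints at every point have independent normals.

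Apply (3) to each of these polytopes. This gives
$$\psi=\sum_\alpha\tilde c_\alpha\mathbf 1_{G_\alpha}\quad\text{almost everywhere on }V,$$
with at most $Cn$ simplicial cones $G_\alpha$. Their apexes $a_\alpha$ lie in $Q$, and $\xi\cdot y$ increases strictly along all their edges.

For $j\in I$, the point $y_j(Z)$ is a vertex of $P_j(Z)\cap Q$. By (7), its distance from $\partial Q$ is at least $\eta/2$. Call the cone at this vertex *marked*. Reversing an edge of a simplicial cone reverses one of its halfspaces. So the marked cone contributes $(-1)^{\iota_j}c_j\mathbf 1_{\tilde P_j(Z)}$, where the choice of reversed halfspaces depends only on $j$ and $\xi$. This defines $\tilde P_j$ and $e_I$, and the marked cones sum to $e_I(Z+\cdot)$.

An unmarked apex either lies on $\partial Q$, or lies in $F_i(Z)$ for some leading $i\notin I$. By (8), it has distance at least $r_1$ from every marked apex. Call $\xi\cdot a_\alpha$ the *height* of $G_\alpha$. The apexes do not depend on $\xi$, and $\mathbb P(|\xi\cdot y|\le t|y|)\le Ct$ for $y\ne0$. Hence, outside another event of probability $\frac1{10}$,
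$$\text{marked and unmarked heights differ by at least }r:=\frac{r_1}{Cn^2}.\tag{10}$$

The four exceptional events have total probability less than $\frac12$. By Fubini's theorem, we may fix $Q$ and $\xi$ so that all of the above holds with probability at least $\frac12$ over $Z$. From now on, $e_I$ is a fixed function.

**Step 4: the marked cones are small on a typical slice.** Fix such a value of $Z$ and sort the cones by height. The marked ones form at most $n$ consecutive runs. By (10), their sum is a signed sum of at most $2n$ partial sums
$$\psi_t=\sum_{\alpha:\ \xi\cdot a_\alpha\le t}\tilde c_\alpha\mathbf 1_{G_\alpha},$$
where $|t|<1$ and no height lies in $(t,t+r)$.

Each cone lies above its apex. So $\psi_t=\psi$ almost everywhere on $\{\xi\cdot y<t+r\}$, and (9) bounds the integral of $\langle\psi_t\rangle$ over this set by $C\delta$.

For $h\in(t,3)$, the sections of the cones in $\psi_t$ by $\{\xi\cdot y=h\}$ are moving simplices of dimension $k-1$, with parameter $h$. For at least half of all $h\in(t,t+r)$, the integral of $\langle\psi_t\rangle$ over the section is at most $C\delta/r$. By Lemma A.3, it is at most $(n/\eta)^C\delta$ for all $h\in(t,3)$. Here we used $d\le1/\eta$ and $1/r\le(n/\eta)^C$.

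Integrating over $h$ and adding the partial sums, we obtain
$$\Psi(Z)\le(n/\eta)^C\delta,\qquad\text{where }\Psi(z)=\int_{\{y\in V:\ \xi\cdot y<3\}}\langle e_I(z+y)\rangle\,dy.\tag{11}$$

**Step 5: the marked cones are small on every slice.** By (7), the sets $\tilde P_j(z)\cap\{\xi\cdot y<3\}$, $j\in I$, are moving simplices over $\Omega$. Since (11) holds with probability at least $\frac12$, a second application of Lemma A.3 gives $\Psi\le(n/\eta)^C\delta$ on all of $\Omega$.

Because $F$ meets $\mathbb B$, every point $z+y\in\mathbb B$ satisfies $|z|\le\sqrt2$ and $|y|\le2$. Thus $z\in\Omega$ and $\xi\cdot y<3$. Under $\gamma_{x,\lambda}$, the component $y$ is independent of $z$ and has density at most $\lambda^{-k}$. Therefore
$$\int_{\mathbb B}\langle e_I\rangle\,d\gamma_{x,\lambda}\le\lambda^{-k}\sup_\Omega\Psi,$$
which proves (6). ∎

### A.4 Proof of Theorem 2.2

Put $f=u-v$ and $\phi=3a_f/\varepsilon$. By Lemma A.2, $\phi\in\mathcal S_s(n)$ with $n\le A^C$. Also $1/\eta\le A^C$. Define
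$$\delta=\max\Big\{\int\langle\phi\rangle\,d\mu_{w,\eta}:\ w\in\mathcal W_0\cup\dots\cup\mathcal W_s\Big\}.$$

**Step 1: iteration.** For $k=s,s-1,\dots,0$, we construct $\phi_k\in\mathcal S_k(Cn)$ such that
$$\int_{K_{k+1}}\langle\phi-\phi_k\rangle\,d\gamma_{x,\lambda}\le A^C\lambda^{-s}\delta\qquad\text{for all }x\in\mathbb R^d,\ 0<\lambda\le1.\tag{12}$$
Start with $\phi_s=\phi$, and suppose that (12) holds for $k$. For $w\in\mathcal W_k$, the measure $\mu_{w,\eta}$ is supported in $K_{k+1}$ by (1). So (12), with $x=w$ and $\lambda=\eta$, gives
$$\int\langle\phi_k\rangle\,d\mu_{w,\eta}\le\delta+2A^C\eta^{-s}\delta\le A^C\delta.\tag{13}$$
If $k\ge1$, apply Proposition A.4 to $\phi_k$, $K_k$ and $\mathcal W_k$, and call the result $\phi_{k-1}$. By subadditivity, (12) holds for $k-1$. There are only $s$ rounds, so the final exponent depends only on $s$.

The function $\phi_0$ is constant, and (13) gives $\langle\phi_0\rangle\le A^C\delta$. For $x\in K_0$ and $\lambda\le\eta$, the measure $\mu_{x,\lambda}$ is supported in $K_1$. Hence
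$$\int\langle\phi\rangle\,d\mu_{x,\lambda}\le A^C\lambda^{-s}\delta.\tag{14}$$

**Step 2: a large value forces a large $\delta$.** Let $x\in K_0$ satisfy $|f(x)|>\varepsilon$, and take $\lambda=\varepsilon\eta$. The support of $\mu_{x,\lambda}$ is a ball in $K$ of radius at most $\varepsilon/4$. Since $f$ is $2$-Lipschitz, $|f|>\varepsilon/2$ on this ball. On $\mathbb B$ we have $|f|\le\sqrt2\,|a_f|$, so $\langle\phi\rangle=1$ almost everywhere on the ball. Now (14) yields
$$\delta\ge p:=A^{-C}\varepsilon^s.$$
Let $w$ attain the maximum in the definition of $\delta$. As $\langle\phi\rangle\le1$, it follows that
$$\mu_{w,\eta}\big(|a_f|\ge\varepsilon p/6\big)\ge p/2.\tag{15}$$

**Step 3: from affine pieces to function values.** Fix $0<t\le1$. Almost every line parallel to the $i$-th axis splits into at most $sn+1$ intervals on which $f$ is affine. On each of them, the set $\{|f|<t|\partial_if|\}$ has length at most $2t$. Therefore
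$$\mu_{w,\eta}\big(|f|<t\max_i|\partial_if|\big)\le2d(sn+1)t/\eta.$$
Choose $t=p\eta/(8d(sn+1))$, so that the right side equals $p/4$. Almost everywhere on $\mathbb B$ outside this set,
$$|a_f|\le|f|+2|\nabla f|\le3d\,|f|/t.$$
Together with (15), this shows that
$$|f|\ge\frac{\varepsilon pt}{18d}>A^{-C}\varepsilon^{2s+1}$$
on a set of $\mu_{w,\eta}$-measure at least $p/4$. Finally, $\nu\ge\mu_{w,\eta}/((s+1)\tau)$, which proves the theorem. ∎

## Appendix B. Proof of the lower bound in Section 2.4

Take an algorithm with error at most $\varepsilon$ that uses at most $m$ samples on average, and run it on the zero function. Let $\chi(E)$ be the expected number of its queries in a set $E\subset K$. Then $\chi$ is a measure of total mass at most $m$. We claim that
$$\vartheta\in U(\mathcal A,K),\quad\|\vartheta\|_{L^\infty(K)}\ge3\varepsilon\quad\Longrightarrow\quad\chi(\vartheta\ne0)\ge\tfrac12.\tag{16}$$
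Otherwise, with probability at least $\frac12$, no query falls in $\{\vartheta\ne0\}$. On that event the algorithm returns the same function for $\vartheta$ and for $-\vartheta$. The two expected errors then sum to at least $3\varepsilon$, which contradicts the bound $2\varepsilon$.

**Part 1.** Let $V$ be a $k$-dimensional subspace, and let $e_0,\dots,e_k\in V$ be unit vectors that form a regular simplex. Then $\max_ie_i\cdot y\ge|y|/k$ for $y\in V$. Put $r=3k(k+1)\varepsilon$. For $a\in K$, define
$$\vartheta_a(x)=\frac1{k+1}\,\varrho\Big(\frac rk-\sum_{i=0}^k\varrho\big(e_i\cdot(x-a)\big)\Big).$$
This function is $1$-Lipschitz and equals $3\varepsilon$ at $a$. It vanishes at distance at least $r$ from the flat $a+V^\perp$.

If $k\le s-1$, then $L\ge3$, and some neuron of the last hidden layer has $k+1$ ancestors in the first layer. Let these compute the inner ReLUs. For each ancestor of that neuron, keep one outgoing edge on a path to it. Give the kept edges weight $1$, except those entering the neuron itself, which get weight $-1$. Give the neuron bias $r/k$ and output weight $1/(k+1)$, and set all remaining coefficients to zero. All intermediate values are nonnegative, so this network realizes $\vartheta_a$.

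In the fully connected architecture $(d,s,s+1,1,1)$, we can take $k=s$. The first layer computes the $s$ coordinates in $V$, shifted so as to be positive on $K$. The next two layers compute the inner and outer ReLUs.

A $k$-dimensional ball of radius $\rho$ in $K$, parallel to $V$, contains at least $(\rho/2r)^k$ points with mutual distances at least $2r$. The corresponding sets $\{\vartheta_a\ne0\}$ are disjoint. By (16),
$$m\ge\tfrac12(\rho/2r)^k\ge\tfrac12\big(\rho/(12k^2\varepsilon)\big)^k.$$

**Part 2.** Let $h_K$ be the support function of $K$. For every unit vector $e$, the architecture realizes $\varrho(e\cdot x-h_K(e)+3\varepsilon)$ along a single path. By (16), every cap
$$\{x\in K:\ e\cdot x>h_K(e)-3\varepsilon\}$$
has probability at least $1/(2m)$ under $\chi/\chi(K)$. Halfspaces have VC dimension $d+1$. So the $\varepsilon$-net theorem provides $C_0dm\log(4m)$ points of $K$ that meet every cap. The support function of their convex hull is at least $h_K-3\varepsilon$, which proves the claim.

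**Part 3.** For each vertex $a$ of the cube, the function $\|x-a\|_{\ell^1}$ is affine on $[0,1]^d$. Hence $d^{-1/2}\varrho(\frac12-\|x-a\|_{\ell^1})$ agrees on the cube with a single $1$-Lipschitz neuron. Its maximum is $1/(2\sqrt d)\ge3\varepsilon$. These $2^d$ functions are nonzero on disjoint sets, so (16) gives $m\ge2^{d-1}$. ∎
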